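\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RPC}{\textsc{RPCholesky}\xspace}
\newcommand{\boxedtext}[1]{\begin{center}\fbox{\parbox{0.93\textwidth}{#1}}\end{center}}

\title{Counting the rounds: Sharp bounds for\\ accelerated randomly pivoted Cholesky}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated randomly pivoted Cholesky approximates a positive-semidefinite matrix in rounds, each of which proposes $b$ columns. This paper determines the worst-case number of rounds needed to bring the expected trace error within a factor $1+\eps$ of the best rank-$r$ error. The answer is $r/(b\eps)+M$, where $M$ solves $M\log(bM/r)=\log(1/\eta)$ and is capped at $r$. Here $\eta$ is the ratio of the trailing to the leading eigenvalue sum. Uniformly in $\eps\le 1$, the formula is accurate to $O(1+M)$ for all parameters, and to $O(1)+o(M)$ as $bM/r\to\infty$. The upper bound also covers the block method, and no other rule for filtering the proposals can save more than a constant factor.
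\end{abstract}

\noindent\textbf{Key words.} low-rank approximation, Cholesky decomposition, rejection sampling, round complexity

\smallskip
\noindent\textbf{MSC codes.} 65F55, 68W20, 60C05

\section{Introduction}

The subject of this paper is the following approximation problem.
\boxedtext{\textbf{Near-optimal column approximation:} From a few columns of a positive-semidefinite (psd) matrix $A\in\C^{N\times N}$, build a random approximation $0\preceq\widehat A\preceq A$ with
\begin{equation}\label{eq:goal}
\E\tr(A-\widehat A)\le(1+\eps)\sum\nolimits_{i>r}\lambda_i(A)
\end{equation}
for a prescribed rank $1\le r<N$ and accuracy $\eps>0$.}
Randomly pivoted Cholesky (\RPC) solves this problem by sampling one column at a time \cite{CETW}. Epperly, Tropp, and Webber \cite{ETW} made it much faster by organizing the sampling into rounds that read many columns at once. Each round makes a pass over all $N$ rows, so the number of rounds is a basic measure of cost. This paper gives matching upper and lower bounds for that number.

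\subsection{Three algorithms}\label{sec:algs}

To \emph{eliminate} an index $j$ from a psd matrix $B$ is to replace $B$ with
\[
B/j=B-\frac{B(:,j)\,B(j,:)}{B(j,j)},
\]
where $B/j=B$ if $B(j,j)=0$. One has $0\preceq B/j\preceq B$, and the result of several eliminations does not depend on their order. Eliminated indices are called \emph{pivots}.

Each algorithm below starts from the residual $A^{(0)}=A$ and reports $\widehat A=A-A^{(t)}$ after $t$ rounds. Round $i$ draws $b$ independent \emph{proposals}, each equal to $j$ with probability $A^{(i-1)}(j,j)/\tr A^{(i-1)}$. A zero residual is left unchanged.
\begin{itemize}
\item \textbf{Simple \RPC} takes $b=1$ and eliminates the proposal.
\item \textbf{Block \RPC} eliminates all $b$ proposals.
\item \textbf{Accelerated \RPC} sets $B\gets A^{(i-1)}$ and visits the proposals in order. It accepts a proposal $j$ with probability $B(j,j)/A^{(i-1)}(j,j)$, in which case $B\gets B/j$. The final value of $B$ is $A^{(i)}$.
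\end{itemize}
The pivots accepted by the accelerated method follow the law of simple \RPC \cite{ETW}. More generally, a \emph{thinned block method} is any algorithm that draws proposals in this way and eliminates a subset of them in each round. The subset may be chosen by an arbitrary randomized rule. Robust blockwise random pivoting \cite{DCMP} is a further example.

\subsection{The number of rounds}

A method based on columns needs about $r/\eps$ of them in the worst case \cite{GS,CETW}, so about $r/(b\eps)$ rounds are unavoidable. Proposals from the same round can be redundant, which raises a question.
\boxedtext{How many rounds beyond $r/(b\eps)$ does accelerated \RPC need?}
The answer depends on the spectrum. For $\eta\in[0,1]$, call a psd matrix \emph{$\eta$-admissible} if
\[
\sum\nolimits_{i>r}\lambda_i(A)\ge\eta\sum\nolimits_{i\le r}\lambda_i(A).
\]
Every psd matrix is $0$-admissible. Define the \emph{overhead} $M$ and an auxiliary quantity $\Lambda\ge1$ by
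\begin{equation}\label{eq:M}
M=\max\Bigl\{m\in[r/b,\,r]:\ \eta\,(bm/r)^m\le1\Bigr\},\qquad \Lambda=1+\log(bM/r).
\end{equation}
Thus either $M=r$ or $M\log(bM/r)=\log(1/\eta)$. For $0<\eta<1$ and $L=\log(1/\eta)$, the inequalities $e^w\le1+we^w\le e^{2w}$ for $w\ge0$ show that $M$ is within a factor of two of
\[
\min\Bigl\{r,\ \frac{L}{\log(1+bL/r)}\Bigr\}.
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} make the following statement precise: \textbf{in the worst case, accelerated \RPC takes $r/(b\eps)+M$ rounds.}

\subsection{Illustrative comparison}

Table~\ref{tab:compare} evaluates the new and existing bounds in four regimes. The improvement can be polynomial in $r$. Each entry in the last column is both an upper and a lower bound.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Block size & Spectrum & From \cite{ETW} & From \cite{Epp} & This paper\\
\midrule
$b=\sqrt r$ & $\log(1/\eta)=\sqrt r$ & $(1+o(1))\,r$ & $O(r\sqrt{\log r})$ & $\Theta(\sqrt r)$\\
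$b=r$ & $\log(1/\eta)=r$ & $2r+1$ & $O(r\sqrt{\log r})$ & $(1+o(1))\,r/\log r$\\
$b=r$ & arbitrary & no bound & $O(r\sqrt{\log r})$ & $(1+o(1))\,r$\\
$b=1$ & arbitrary & no bound & $O(r\sqrt{\log r})$ & $\Theta(r)$\\
\bottomrule
\end{tabular}
\caption{Rounds of accelerated \RPC that guarantee \eqref{eq:goal} with $\eps=1$, as $r\to\infty$.}
\label{tab:compare}
\end{table}

\subsection{Outline}

Section~\ref{sec:theory} states the results, relates them to earlier work, and proves the upper bound. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:qr} transfers both to randomly pivoted QR. Three auxiliary lemmas are proved in Appendix~\ref{sec:deferred}.

\subsection{Notation}

Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order, $\preceq$ is the psd order, and $^*$ is the conjugate transpose. Logarithms are natural, and $a_+=\max\{a,0\}$. The vector $e_j$ is the $j$th standard basis vector, and $\mathbf 1$ is the vector of ones. A standard exponential variable has mean one.

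\section{Theoretical results}\label{sec:theory}

The starting point is the main theorem of Epperly, Tropp, and Webber, restated here in terms of rounds.

\begin{theorem}[Existing bound {\cite[Thm.~4.2]{ETW}}]\label{thm:old}
For an $\eta$-admissible matrix with $\eta>0$, accelerated and block \RPC achieve \eqref{eq:goal} after $t$ rounds whenever
\[
t\ge\frac{r}{b\eps}+\Bigl(1+\frac rb\Bigr)\log\Bigl(\frac1{\eps\eta}\Bigr).
\]
\end{theorem}

The first new result replaces the second term with one that is independent of $\eps$ and stays bounded as $\eta\to0$.

\begin{theorem}[Sufficient rounds]\label{thm:upper}
Fix integers $r,b\ge1$, an accuracy $\eps>0$, and $\eta\in[0,1]$. For every $\eta$-admissible matrix, accelerated and block \RPC achieve \eqref{eq:goal} after $t$ rounds whenever
\[
t\ge\frac r{b\eps}+M+\frac{700}{\Lambda}\,M+7 .
\]
\end{theorem}

The second shows that both main terms are needed.

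\begin{theorem}[Necessary rounds]\label{thm:lower}
Fix integers $r,b\ge1$, an accuracy $\eps\in(0,1]$, and $\eta\in[0,1]$. Suppose that a thinned block method achieves \eqref{eq:goal} after $t$ rounds for all $\eta$-admissible matrices of all dimensions. Then
\begin{equation}\label{eq:lower1}
t\ge\frac rb\Bigl(\frac1\eps-\eta\Bigr)\qquad\text{and}\qquad t\ge M-\frac{5+\log\Lambda}{\Lambda}\,M-2 .
\end{equation}
If the method is accelerated \RPC, then
\begin{equation}\label{eq:lower2}
t\ge\frac r{b\eps}+M-\frac{7+\log\Lambda}{\Lambda}\,M-2 .
\end{equation}
\end{theorem}

For $\eps\le1$, the worst-case number of rounds for accelerated \RPC is therefore
\[
\frac r{b\eps}+M+O\Bigl(1+\frac{1+\log\Lambda}{\Lambda}\,M\Bigr),
\]
with an absolute implied constant. If also $\eta\le1/2$, every thinned block method needs at least a constant multiple of $1+r/(b\eps)+M$ rounds. Indeed, the first bound in \eqref{eq:lower1} gives $t\ge\max\{1,r/(2b\eps)\}$. The second gives $t\ge M/2-2$ when $\Lambda\ge16$, and otherwise $M\le e^{15}r/b$.

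For a direct comparison with Theorem~\ref{thm:old}, apply $y\le1+y\log y$ at $y=bM/r$ to get $bM\le r+b\log(1/\eta)$. The sufficient number of proposals $bt$ thus falls from
\[
\frac r\eps+(r+b)\log\Bigl(\frac1{\eps\eta}\Bigr)\qquad\text{to at most}\qquad\frac r\eps+O\Bigl(r+b+b\log\frac1\eta\Bigr).
\]
No logarithm multiplies the rank. When $\Lambda$ is large, the remaining logarithmic term shrinks by a further factor of order $\Lambda$.

The strongest earlier bound that is free of $\eta$ is due to Epperly \cite{Epp}, who showed that simple \RPC achieves \eqref{eq:goal} with $O(r/\eps+r\sqrt{\log r})$ pivots. Divan and Gilles \cite{DG} used related determinant identities to obtain rates under assumptions on the spectral decay. Every round of the accelerated method accepts at least one pivot, so these results bound its rounds too, but they show no benefit from blocking. Since $M\le r$, Theorem~\ref{thm:upper} gives $r/(b\eps)+O(r)$ rounds for every matrix, which removes the factor $\sqrt{\log r}$ even at $b=1$.

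For the block method with $b>r$, the analysis of Deshpande, Rademacher, Vempala, and Wang \cite{DRVW} reduces the additive error by a factor $r/b$ per round. Definition \eqref{eq:M} corresponds to a factor $r/(bM)$ per round, so the relevant sample size is the total number of proposals.

The new results have two limitations. The constants are not optimized, and the earlier bounds are numerically smaller for moderate parameter values. For the block method, the lower bound is essentially the larger of the two main terms rather than their sum, so its leading constant is determined only within a factor of two.

\subsection{Related work: Parallel seeding for clustering}

Similar questions have been studied for $k$-means clustering. Makarychev, Reddy, and Shan \cite{MRS} ran $k$-means++ as a race between exponential clocks and bounded the rounds of a parallel implementation. Rozho\v n \cite{Roz} proved a tight bound of the form $L/\log L$ on the rounds that $k$-means$\|$ needs for a constant-factor approximation, where $L$ is the logarithm of the ratio of initial to optimal cost. His lower bound extends one of Bachem, Lucic, and Krause \cite{BLK}. This paper borrows the clock viewpoint, and it borrows the geometrically graded examples of \cite{BLK,Roz} for the lower bound. The clustering error bounds are proved by following the optimal clusters one at a time, a decomposition that a general psd matrix does not offer.

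\subsection{Method of proof}

Let $V\in\C^{N\times r}$ contain orthonormal eigenvectors for the $r$ largest eigenvalues of $A$. Define
\[
\tau=\sum\nolimits_{i>r}\lambda_i(A)\qquad\text{and}\qquad X(B)=\tr(V^*BV).
\]
Every matrix with $0\preceq B\preceq A$ satisfies
\begin{equation}\label{eq:split}
X(B)\le\tr B\le X(B)+\tau .
\end{equation}
It is therefore enough to prove $\E X(A^{(t)})\le\eps\tau$.

The two algorithms can be analyzed together. A round of block \RPC is a round of accelerated \RPC followed by elimination of the rejected proposals, and this last step only decreases the residual. In either algorithm, if the residual is $B$ at some point in round $i$, then
\begin{equation}\label{eq:accept}
\mathbb P\{\text{the next proposal is $j$ and is accepted}\}=\frac{B(j,j)}{\tr A^{(i-1)}} .
\end{equation}

The analysis has two phases. The first phase ends when $\E X\le17\tau$. Here the algorithm is run in continuous time, and the residual is integrated along the whole trajectory. The integral is a psd matrix whose diagonal entries are bounded by independent exponential variables. This constraint alone keeps the integral of $X$ at $O(r)$ while $X$ is much larger than $\tau$, however large the leading eigenvalues are. The rounds share this budget, which forces most of them to reduce $X$ sharply.

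The second phase reduces $\E X$ to $\eps\tau$. The expected-residual recursion of \cite{CETW,ETW} loses about $r\log(1/\eps)$ proposals here, because it treats the eigenvalues of $V^*BV$ as equal. Rank-one updates spread these eigenvalues apart, and the spread speeds up convergence. A family of resolvents measures this effect and recovers the loss.

\subsection{Organization of proof}

The proof of Theorem~\ref{thm:upper} has four parts. Parts II and III assume $\tau>0$.

\paragraph{Part I: Covering with random costs.}
Section~\ref{sec:cover} proves a statement that does not involve the algorithm.

\begin{lemma}[Random cover]\label{lem:cover}
Let $v_1,\dots,v_N\in\C^r$ satisfy $\sum_jv_jv_j^*=I$, let $p$ be a probability vector, and let $\xi_1,\dots,\xi_N$ be independent standard exponential variables. There are random weights $w_j\ge0$ and a random variable $\Gamma\ge0$ such that, almost surely,
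\[
\sum\nolimits_jw_jv_jv_j^*\succeq I\qquad\text{and}\qquad\sum\nolimits_jw_j(\xi_j+ap_j)\le8\max\{\Gamma,a\}\quad\text{for all }a\ge0 .
\]
Moreover, $\E e^{\theta\Gamma}\le(1-\theta)^{-4r}$ for $0\le\theta<1$.
\end{lemma}

\paragraph{Part II: Reaching a constant factor.}
Section~\ref{sec:phase1} applies the cover to the integrated residual.

\begin{lemma}[First phase]\label{lem:phase1}
Start accelerated or block \RPC from a fixed matrix $B$ with $0\preceq B\preceq A$, and let $B^{(t)}$ be the residual after $t\ge1$ rounds. For every $z\in(0,r]$,
\[
\E X(B^{(t)})\le16\tau+e^z\Bigl(1+\frac{bz}{100r}\Bigr)^{-t}X(B).
\]
\end{lemma}

\paragraph{Part III: Reaching high accuracy.}
Section~\ref{sec:phase2} treats the second phase.

\begin{lemma}[Second phase]\label{lem:phase2}
For accelerated or block \RPC, suppose that $\E X(A^{(t_0)})\le17\tau$. Then $\E X(A^{(t)})\le\eps\tau$ whenever $b(t-t_0)\ge r/\eps+65r+6b$.
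\end{lemma}

\paragraph{Part IV: Main error bound.}
Section~\ref{sec:main} chooses $z$ and joins the two phases.

\subsection{Part I: Covering with random costs}\label{sec:cover}

Lemma~\ref{lem:cover} is a semidefinite relative of the Dyer--Frieze--McDiarmid bound for linear programs with random costs \cite{DFM}. The construction uses the lower barrier of Batson, Spielman, and Srivastava \cite{BSS}, paired with a scalar budget as in \cite{BDM}. The following form of the barrier step is proved in Appendix~\ref{sec:deferred}.

\begin{lemma}[Barrier step \cite{BSS}]\label{lem:barrier}
Suppose $\sum_jv_jv_j^*=I$, and let $C\succ0$ satisfy $\tr C^{-1}=1/2$. There are real numbers $\ell(1),\dots,\ell(N)$ with $\sum_j\ell(j)\ge1/2$ and the following property. Whenever $\ell(j)>0$, the matrix $C'=C-I+v_jv_j^*/\ell(j)$ satisfies $C'\succ0$ and $\tr (C')^{-1}=1/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
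\textbf{\emph{Step 1: Construction.}}
Set $C_0=2rI$. For $k=1,\dots,4r$, let $\ell_k$ be the vector supplied by Lemma~\ref{lem:barrier} for $C_{k-1}$. Put $q_k(j)=(\ell_k(j)-p_j/4)_+$, so that $\sum_jq_k(j)\ge1/4$. Let $j_k$ attain the minimum
\[
\sigma_k=\min\{\xi_j/q_k(j):q_k(j)>0\},
\]
and set $C_k=C_{k-1}-I+v_{j_k}v_{j_k}^*/\ell_k(j_k)$. The vector $q_k$ depends only on $j_1,\dots,j_{k-1}$, so it has finitely many possible values and ties have probability zero. Define
\[
w=\frac1{2r}\sum_{k=1}^{4r}\frac{e_{j_k}}{\ell_k(j_k)} .
\]
Then $C_{4r}=2r\bigl(\sum_jw_jv_jv_j^*-I\bigr)$. This matrix is positive definite, which proves the first claim.

\textbf{\emph{Step 2: Cost.}}
Put $h_0(j)=0$ and $h_k(j)=\max_{i\le k}\sigma_iq_i(j)$, and define $\Gamma=\sum_jh_{4r}(j)$. For each $k$, one has $\Gamma\ge\sigma_k\sum_jq_k(j)\ge\sigma_k/4$. The number $\beta_k=p_{j_k}/(4\ell_k(j_k))$ lies in $[0,1)$, and
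\[
\frac{\xi_{j_k}+ap_{j_k}}{\ell_k(j_k)}=(1-\beta_k)\,\sigma_k+\beta_k\cdot4a\le4\max\{\Gamma,a\}.
\]
Sum over $k$ and divide by $2r$ to obtain the second claim.

\textbf{\emph{Step 3: Distribution of $\Gamma$.}}
Always $\xi_j\ge h_k(j)$, with equality on $\mathsf J=\{j_1,\dots,j_k\}$. Condition on $j_1,\dots,j_k$ and on $(\xi_j)_{j\in\mathsf J}$. These data determine $h_k$ and $q_{k+1}$, and they constrain the other variables only through the inequalities $\xi_j\ge h_k(j)$. By memorylessness, the differences $\xi_j-h_k(j)$ for $j\notin\mathsf J$ are conditionally independent standard exponential variables.

The increment $\sum_jh_{k+1}(j)-\sum_jh_k(j)$ equals $g(\sigma_{k+1})$, where
\[
g(\sigma)=\sum\nolimits_j\bigl(\sigma q_{k+1}(j)-h_k(j)\bigr)_+ .
\]
The function $g$ is continuous, nondecreasing, and unbounded, with $g(0)=0$. Given $x>0$, choose $\sigma$ with $g(\sigma)=x$. If the increment exceeds $x$, then $\xi_j\ge\sigma q_{k+1}(j)$ for every $j$. This is impossible if an index in $\mathsf J$ contributes a positive term to $g(\sigma)$. Otherwise it has conditional probability $e^{-g(\sigma)}=e^{-x}$.

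Each of the $4r$ increments is thus conditionally stochastically dominated by a standard exponential variable. Iterated conditioning gives the bound on $\E e^{\theta\Gamma}$.
\end{proof}

\subsection{Part II: Reaching a constant factor}\label{sec:phase1}

In continuous time, the rounds have random lengths. The next estimate, proved in Appendix~\ref{sec:deferred}, controls their fluctuations.

\begin{lemma}[Negative moment]\label{lem:gamma}
Let $G$ be a sum of $b$ independent standard exponential variables. For $0\le\theta\le1/3$,
\[
\E(1+\theta G)^{-2}\le\bigl(1+\theta(1-3\theta)b\bigr)^{-2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:phase1}]
\textbf{\emph{Step 1: Clocks.}}
Give each index $j$ an acceptance clock and a rejection clock. The $2N$ clocks are independent unit-rate Poisson processes, run at variable speeds. Let $B_s$ be the residual at time $s$. During round $i$, the two clocks of $j$ run at speeds
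\[
B_s(j,j)\qquad\text{and}\qquad B^{(i-1)}(j,j)-B_s(j,j),
\]
respectively. A ring of either clock counts as a proposal of $j$, and a ring of the acceptance clock eliminates $j$. The round ends at its $b$th ring, at a time denoted $s_i$, with $s_0=0$. At that moment, the block method also eliminates the rejected proposals.

The speeds sum to $\tr B^{(i-1)}$. By memorylessness, the wait for the next ring is exponential with that rate, given the past, and the clock that rings is selected in proportion to its speed. The residuals $B^{(i)}$ therefore have the correct law. Furthermore, the variables
\[
G_i=(s_i-s_{i-1})\tr B^{(i-1)}
\]
are independent, and each is a sum of $b$ independent standard exponential variables. If some $B^{(i)}$ vanishes, stop the process and draw the remaining $G$'s independently from this law.

Let $\xi_j$ be the first arrival of the Poisson process behind the acceptance clock of $j$. The $\xi_j$ are independent standard exponential variables. Once this clock rings, its speed is zero forever. Hence the integrated residual $Y_s=\int_0^sB_u\,du$ satisfies
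\begin{equation}\label{eq:Y}
0\preceq Y_s\preceq sA\qquad\text{and}\qquad Y_s(j,j)\le\xi_j\quad\text{for all $s$ and $j$}.
\end{equation}

\textbf{\emph{Step 2: Bounding the integral.}}
Let $P=VV^*$ and $P_\perp=I-P$. Apply Lemma~\ref{lem:cover} with these $\xi_j$, with $v_j=V^*e_j$, and with $p_j=(P_\perp AP_\perp)(j,j)/\tau$. Since $Pe_j=e_j-P_\perp e_j$, the relations \eqref{eq:Y} give
\[
v_j^*(V^*Y_sV)v_j=\|Y_s^{1/2}Pe_j\|^2\le2\|Y_s^{1/2}e_j\|^2+2\|Y_s^{1/2}P_\perp e_j\|^2\le2(\xi_j+s\tau p_j).
\]
Multiply by $w_j$ and sum. Because $V^*Y_sV$ is psd and $\sum_jw_jv_jv_j^*\succeq I$,
\begin{equation}\label{eq:budget}
\int_0^sX(B_u)\,du=\tr(V^*Y_sV)\le16\max\{\Gamma,s\tau\}\qquad\text{for all $s$ simultaneously}.
\end{equation}

\textbf{\emph{Step 3: Sharing the budget among rounds.}}
Write $X_i=X(B^{(i)})$, and consider the event $\mathcal E=\{X_t>16\tau\}$. The function $u\mapsto X(B_u)$ is nonincreasing. On $\mathcal E$, its integral over $[0,s_t]$ exceeds $16s_t\tau$, so the maximum in \eqref{eq:budget} at $s=s_t$ equals $\Gamma$. Also, \eqref{eq:split} gives $\tr B^{(i-1)}\le\frac{17}{16}X_{i-1}$ for $i\le t$. With $\rho_i=X_i/X_{i-1}\in(0,1]$, it follows that
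\[
16\Gamma\ge\sum_{i=1}^t(s_i-s_{i-1})X_i\ge\frac{16}{17}\sum_{i=1}^tG_i\rho_i\qquad\text{on }\mathcal E .
\]
Set $\theta=z/(96r)\le1/96$. For $\rho\in(0,1]$, one has $\rho e^{-\theta G\rho}\le\rho/(1+\theta G\rho)\le1/(1+\theta G)$. Therefore, on $\mathcal E$,
\[
X_t=X_0\prod_{i=1}^t\rho_i\le X_0\,e^{17\theta\Gamma}\prod_{i=1}^t\rho_ie^{-\theta G_i\rho_i}\le X_0\,e^{17\theta\Gamma}\prod_{i=1}^t\frac1{1+\theta G_i}.
\]
The variable $\Gamma$ need not be independent of the $G_i$, so separate them by the Cauchy--Schwarz inequality. Lemmas~\ref{lem:cover} and~\ref{lem:gamma} yield
\[
\E[X_t\mathbf 1_{\mathcal E}]\le X_0\,(1-34\theta)^{-2r}\bigl(1+\theta(1-3\theta)b\bigr)^{-t}.
\]
Since $-\log(1-x)\le1.4x$ on $[0,1/2]$, the factor $(1-34\theta)^{-2r}$ is at most $e^z$. In addition, $\theta(1-3\theta)\ge\frac{31}{32}\theta\ge z/(100r)$. Off the event $\mathcal E$, one has $X_t\le16\tau$, and the lemma follows.
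\end{proof}

\subsection{Part III: Reaching high accuracy}\label{sec:phase2}

Rescale $A$ so that $\tau=1$, and number the proposals consecutively across rounds. In this subsection, $B_k$ is the residual after proposal $k$. If that proposal ends a round of the block method, $B_k$ includes the extra eliminations. Let $\bar k\in(k-b,k]$ be the most recent round boundary, and put
\[
H_k=V^*B_kV,\qquad\Theta_k=1+X(B_{\bar k}),\qquad\bar x_k=\E X(B_{\bar k}).
\]
By \eqref{eq:split}, $\tr B_k\le\tr B_{\bar k}\le\Theta_k$. One may assume $\E X(B_k)>0$ through round $t$, since Lemma~\ref{lem:phase2} is otherwise immediate.

Let $\zeta_k$ be one of the $r$ eigenvalues of $H_k$, chosen uniformly at random. For $u\ge0$, define $\mu_k(u)>0$ by
\[
\E\frac{\zeta_k}{1+u\zeta_k}=\frac1{u+\mu_k(u)},\qquad\text{and write}\qquad\mu_k=\mu_k(0)=\frac r{\E X(B_k)} .
\]
The goal is to reach $\mu_k\ge r/\eps$. Jensen's inequality gives $\mu_k(u)\ge\mu_k$, and the gap measures the spread of $\zeta_k$. The next lemma says that $\mu_k(u)$ gains an extra term when $u>0$, and that a gap speeds up the growth of $\mu_k$.

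\begin{lemma}[One proposal]\label{lem:one}
The following inequalities hold for $u\ge0$ and $u>0$, respectively:
\begin{align}
\mu_{k+1}(u)-\mu_k(u)&\ge\frac1{1+\bar x_k}+\frac r{(1+\bar x_k)^2}\Bigl(\frac1{\mu_k(u)}-\frac1{u+\mu_k(u)}\Bigr),\label{eq:a}\\
\mu_{k+1}-\mu_k&\ge\Bigl(\frac u{u+\mu_k(u)}+\bar x_k\Bigr)^{-1}-\frac{\mu_k}u.\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
Condition on the history through proposal $k$, and drop the subscript from $B$, $H$, $\Theta$, and $\zeta$. Let $R=(I+uH)^{-1}$ and $D=\tr(HR)$, and let $D'$ be the value of $D$ after the next proposal. Note that $D$ is monotone in $H$.

Put $a_j=V^*Be_j$ and $d_j=B(j,j)$. Indices with $d_j=0$ have $a_j=0$ and are omitted. Eliminating $j$ changes $H$ to $H-a_ja_j^*/d_j\succeq0$. By the Sherman--Morrison formula, this lowers $D$ by
\[
\frac{a_j^*R^2a_j}{d_j-u\,a_j^*Ra_j}\ge\frac{a_j^*R^2a_j}{d_j}\Bigl(1+\frac{u\,a_j^*Ra_j}{d_j}\Bigr)\ge\frac{a_j^*R^2a_j}{d_j}+\frac{u\,(a_j^*R^{3/2}a_j)^2}{d_j^2}.
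\]
The first denominator is positive because $I+u(H-a_ja_j^*/d_j)\succ0$. The last step is the Cauchy--Schwarz inequality.

By \eqref{eq:accept}, index $j$ is accepted with probability at least $d_j/\Theta$. Moreover, $\sum_jd_j\le\Theta$ and $\sum_ja_ja_j^*=V^*B^2V\succeq H^2$. Summing over $j$ and using Cauchy--Schwarz again gives
\begin{equation}\label{eq:drop}
\E[D-D'\mid\text{history}]\ge\frac{\tr(H^2R^2)}\Theta+\frac{u\,\bigl(\tr(H^2R^{3/2})\bigr)^2}{\Theta^2}.
\end{equation}
If $\nu$ is an eigenvalue of $HR$, the corresponding eigenvalues of $H^2R^2$ and $H^2R^{3/2}$ are $\nu^2$ and $\nu^2(1-u\nu)^{-1/2}$. Both are convex in $\nu$ on the range $\nu\ge0$, $u\nu<1$. Hence the right side of \eqref{eq:drop} is at least
\[
\frac{D^2}{r\Theta}+\frac{uD^4}{r\Theta^2(r-uD)} .
\]
H\"older's inequality gives
\[
\E\frac{D^2}\Theta\ge\frac{(\E D)^2}{\E\Theta}\qquad\text{and}\qquad\E\frac{D^4}{\Theta^2(r-uD)}\ge\frac{(\E D)^4}{(\E\Theta)^2\,(r-u\E D)} .
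\]
In terms of $\delta_k=\E D/r=1/(u+\mu_k(u))$, this proves
\[
\frac1{\delta_{k+1}}-\frac1{\delta_k}\ge\frac{\delta_k-\delta_{k+1}}{\delta_k^2}\ge\frac1{1+\bar x_k}+\frac{r}{(1+\bar x_k)^2}\cdot\frac{u\delta_k^2}{1-u\delta_k},
\]
which is \eqref{eq:a}.

For \eqref{eq:b}, first use \eqref{eq:drop} at $u=0$ in the same way to get $\mu_{k+1}-\mu_k\ge\mu_k^2\,\E[\zeta^2/\Theta]$. Now let $u>0$. The derivative of $\zeta\Theta/(\Theta+u\zeta)$ with respect to $\Theta$ is at most $1/u$, and $\Theta\ge1$. Thus
\[
\E\frac{\zeta}{1+u\zeta/\Theta}\le\frac1{u+\mu_k(u)}+\frac{\bar x_k}u .
\]
By the Cauchy--Schwarz inequality,
\[
\frac1{\mu_k^2}=(\E\zeta)^2\le\Bigl(\frac1{\mu_k}+u\,\E\frac{\zeta^2}\Theta\Bigr)\Bigl(\frac1{u+\mu_k(u)}+\frac{\bar x_k}u\Bigr).
\]
Solving for $\mu_k^2\,\E[\zeta^2/\Theta]$ gives \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase2}]
\textbf{\emph{Step 1: Warm-up.}}
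Let $c=b+12r$. After round $t_0$, one has $\mu_k\ge r/17$ and $\bar x_k\le17$. By \eqref{eq:a} at $u=0$, each proposal raises $\mu_k$ by at least $1/18$, so $\mu_k\ge r$ after $\lceil17r/b\rceil$ further rounds. From then on, each proposal raises $\mu_k$ by at least $1/2$, so $\mu_k\ge2c$ after another $\lceil4c/b\rceil$ rounds. The warm-up uses at most $17r+4c+2b=65r+6b$ proposals.

Shift the numbering so that the warm-up ends at $k=2c$. It suffices to prove
\begin{equation}\label{eq:induct}
\mu_k\ge k-12r\qquad\text{for }k\ge2c,
\end{equation}
because at least $r/\eps$ proposals remain and $2c\ge12r$. The case $k=2c$ holds. Assume \eqref{eq:induct} for $2c\le k\le n$. For these $k$,
\begin{equation}\label{eq:xbar}
\bar x_k=\frac r{\mu_{\bar k}}\le\frac r{k-c}\le\frac rk+\frac{2rc}{k^2}\le\frac{2r}k .
\end{equation}

\textbf{\emph{Step 2: Bounding $\mu_n(n)$.}}
Fix $u=n$, and consider the deficit $\Delta_k=k-\mu_k(n)$ for $2c\le k\le n$. Initially $\Delta_{2c}\le0$. If $\Delta_k<0$, then $\Delta_{k+1}<1$, since $\mu_k(n)$ increases with $k$. If $\Delta_k\ge0$, then \eqref{eq:a} and \eqref{eq:xbar} give
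\[
\mu_{k+1}(n)-\mu_k(n)\ge1-\bar x_k+(1-2\bar x_k)\frac rk-\frac rn\ge1-\frac{2r(c+2r)}{k^2}-\frac rn .
\]
Since $\sum_{k\ge2c}k^{-2}\le1/(2c-1)\le1/(c+2r)$, the two cases together imply $\Delta_n\le1+2r+r\le4r$. That is, $\mu_n(n)\ge n-4r$.

\textbf{\emph{Step 3: Closing the induction.}}
Apply \eqref{eq:b} with $k=u=n$. Put $q=2-4r/n\in[1,2]$, so that $n/(n+\mu_n(n))\le1/q$. By \eqref{eq:xbar},
\[
(1/q+\bar x_n)^{-1}\ge q-q^2\bar x_n\ge2-12r/n .
\]
Consequently,
\[
\mu_{n+1}\ge\Bigl(1-\frac1n\Bigr)(n-12r)+2-\frac{12r}n=n+1-12r .
\]
This proves \eqref{eq:induct}.
\end{proof}

\subsection{Part IV: Main error bound}\label{sec:main}

The case $M=r$ uses the error doubling bound of Chen, Epperly, Tropp, and Webber \cite[Lem.~5.5]{CETW}. Appendix~\ref{sec:deferred} gives a proof that covers every block size.

\begin{lemma}[Error doubling]\label{lem:double}
Accelerated and block \RPC satisfy $\E\tr A^{(r)}\le2^r\tau$.
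\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\tau=0$, then either $A=0$, or $\eta=0$ and $M=r$. In the latter case, Lemma~\ref{lem:double} shows that the residual vanishes after $r$ rounds. Assume henceforth that $\tau>0$, and put
\[
y=bM/r\ge1,\qquad\omega=\log(1+y/100).
\]

Suppose first that $M<r$, so that $X(A)\le\tau/\eta=y^M\tau$. Lemma~\ref{lem:phase1} with $z=M$ gives $\E X(A^{(t_0)})\le17\tau$ for $t_0=\lceil M(1+\log y)/\omega\rceil$. Here $1+\log y\le1+\log100+\omega\le6+\omega$.

Suppose next that $M=r$. Lemma~\ref{lem:double} gives $\E X(A^{(r)})\le e^r\tau$. Apply Lemma~\ref{lem:phase1} with $z=r$, conditionally on $B=A^{(r)}$. This gives $\E X(A^{(t_0)})\le17\tau$ for $t_0=r+\lceil2r/\omega\rceil$.

In both cases, $t_0\le M+6M/\omega+1$. The function $v\mapsto\log(1+e^v/100)$ is convex, and its value and slope at $v=0$ are at least $1/101$. Hence $\omega\ge\Lambda/101$. Also $r/b=M/y\le M/\Lambda$. It follows that
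\[
t_0+\frac r{b\eps}+\frac{65r}b+6\le\frac r{b\eps}+M+\frac{606+65}\Lambda\,M+7\le t .
\]
Lemma~\ref{lem:phase2} gives $\E X(A^{(t)})\le\eps\tau$, and \eqref{eq:split} gives \eqref{eq:goal}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. The examples combine the block-diagonal matrices used in lower bounds for column selection \cite{DV,GS} with geometrically graded weights \cite{BLK,Roz}. The blocks force about $r/\eps$ pivots. The grading forces about $M$ rounds, during which the accelerated method rejects nearly every proposal.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{\emph{Step 1: Counting pivots.}}
Choose $a_1,\dots,a_r>0$ with $\eta\sum_ca_c<r$. For an integer $n>bt+1$, let
\[
A=\frac1n\bigoplus_{c=1}^r\bigl(I_n+a_c\mathbf 1\mathbf 1^*\bigr).
\]
The $r$ leading eigenvalues are $a_c+1/n$, and the others sum to $r(1-1/n)$. Thus $A$ is $\eta$-admissible for all large $n$.

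Call each diagonal block a \emph{cluster}. After $k_c$ distinct pivots in cluster $c$, the residual on its other $n-k_c$ indices is $\frac1n\bigl(I+\frac{a_c}{1+k_ca_c}\mathbf 1\mathbf 1^*\bigr)$. Its trace is
\begin{equation}\label{eq:cluster}
\Bigl(1-\frac{k_c}n\Bigr)\Bigl(1+\frac1{k_c+1/a_c}\Bigr).
\end{equation}
After $t$ rounds, put $K=\sum_ck_c\le bt$ and $W=\sum_c(k_c+1/a_c)^{-1}$. Then $\tr A^{(t)}\ge(1-bt/n)(r+W)$, so \eqref{eq:goal} implies
\begin{equation}\label{eq:W}
\E W\le r\eps_n,\qquad\text{where}\quad\eps_n=\frac{1+\eps}{1-bt/n}-1\longrightarrow\eps\quad\text{as }n\to\infty .
\end{equation}
The Cauchy--Schwarz and Jensen inequalities give $\E W\ge r^2/(\E K+\sum_c1/a_c)$. Therefore
\begin{equation}\label{eq:K}
\E K\ge\frac r{\eps_n}-\sum\nolimits_c\frac1{a_c}.
\end{equation}
Take all $a_c$ equal to $a$, let $n\to\infty$, and then let $a\uparrow1/\eta$. This proves the first bound in \eqref{eq:lower1}.

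\textbf{\emph{Step 2: Graded weights.}}
Fix an integer $1\le m\le r$ and a ratio $Q\ge4$ with $2\eta Q^m\le1$. Partition the clusters into \emph{levels} $1,\dots,m$, where level $\ell$ contains $d_\ell\ge\lfloor r/m\rfloor\ge r/(2m)$ clusters. Give each cluster in level $\ell$ the weight $a_c=rQ^\ell/d_\ell\ge1$. Then $\sum_ca_c<2rQ^m$, so Step 1 applies.

A level is \emph{open} if at least half of its clusters contain no pivot. A round is \emph{slow} if some level is open when it begins, and its \emph{leader} is the highest such level. Among the first $t$ rounds, let $S$ count the slow rounds. Let $Z$ count the proposals in these slow rounds that land in a level below the leader.

At the start of a round with leader $\ell$, the residual has trace at least $rQ^\ell/2$. The lower levels have total trace at most $r\sum_{i=0}^{\ell-1}Q^i\le2rQ^{\ell-1}$. Each proposal lands in them with probability at most $4/Q$, so
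\[
\E Z\le\frac{4b}Q\,\E S .
\]

At most $S$ levels are ever leaders. A level $\ell$ that ceases to be open without having been a leader must receive more than $d_\ell/2\ge r/(4m)$ of the proposals counted by $Z$. Hence $m\le S+4mZ/r$ whenever no level is open after round $t$. If some level is still open, then $W\ge rQ/2$. By \eqref{eq:W} and Markov's inequality, this has probability at most $2\eps_n/Q$. Taking expectations yields
\begin{equation}\label{eq:S}
t\ge\E S\ge\frac{m\,(1-2\eps_n/Q)}{1+16bm/(rQ)} .
\end{equation}

\textbf{\emph{Step 3: Counting rejections.}}
Suppose the method is accelerated \RPC. At most $r$ accepted pivots are the first in their cluster. By \eqref{eq:cluster}, the clusters that already contain a pivot have total trace at most $2r$. A slow round begins with trace at least $rQ/2$. By \eqref{eq:accept}, each of its proposals is accepted in such a cluster with probability at most $4/Q$. Thus
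\[
\E K\le r+\frac{4b}Q\,\E S+b\,(t-\E S).
\]
Together with \eqref{eq:K} and $a_c\ge1$, this gives
\begin{equation}\label{eq:sum}
t\ge\frac r{b\eps_n}-\frac{2r}b+\Bigl(1-\frac4Q\Bigr)\E S .
\end{equation}
Insert \eqref{eq:S} into \eqref{eq:sum}, let $n\to\infty$ in both, and use $\eps\le1$. In terms of
\[
m'=m\Bigl(1-\frac6Q-\frac{16bm}{rQ}\Bigr),
\]
every thinned block method satisfies $t\ge m'$, and accelerated \RPC satisfies $t\ge r/(b\eps)-2r/b+m'$.

\textbf{\emph{Step 4: Choice of parameters.}}
With $y=bM/r$, take
\[
Q=22\Lambda y,\qquad m=\Bigl\lfloor\frac{M\log y}{\log Q}\Bigr\rfloor-1 .
\]
Since $\log Q\ge\Lambda$, one has $M-M\log(22\Lambda)/\Lambda-2\le m\le M$. Put
\[
M_-=M-\frac{5+\log\Lambda}\Lambda\,M-2\le m-\frac M\Lambda .
\]
If $m\ge1$, then Steps 2 and 3 apply, because $2\eta Q^m\le\eta Q^{m+1}\le\eta y^M\le1$. Moreover, $6/Q+16bm/(rQ)\le22y/Q=1/\Lambda$, so $m'\ge M_-$. Therefore $t\ge M_-$ for every method, and $t\ge r/(b\eps)-2r/b+M_-$ for the accelerated method. If $m\le0$, then $M_-\le0$, and both conclusions follow from Step 1. Finally, $2r/b\le2M/\Lambda$, which gives \eqref{eq:lower2}.
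\end{proof}

\section{Extension: Randomly pivoted QR}\label{sec:qr}

Randomly pivoted QR approximates a rectangular matrix $F$ by projecting it onto the span of selected columns. The columns are sampled in proportion to their squared residual norms. The block version is the adaptive sampling method of \cite{DRVW}, and the accelerated version comes from \cite[sec.~5]{ETW}.

Let $F^{(t)}$ be the QR residual, and let $A^{(t)}$ be the Cholesky residual of $A=F^*F$ with the same pivots. Then $A^{(t)}=(F^{(t)})^*F^{(t)}$, so the proposal and acceptance probabilities agree and $\tr A^{(t)}=\|F^{(t)}\|_{\rm F}^2$. Since every psd matrix is a Gram matrix, both theorems carry over. Below, $\sigma_i(F)$ denotes the $i$th largest singular value.

\begin{corollary}[Rounds for accelerated and block randomly pivoted QR]
Let $\eta\in[0,1]$, and suppose that $\sum_{i>r}\sigma_i(F)^2\ge\eta\sum_{i\le r}\sigma_i(F)^2$. Accelerated and block randomly pivoted QR satisfy
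\[
\E\|F^{(t)}\|_{\rm F}^2\le(1+\eps)\sum\nolimits_{i>r}\sigma_i(F)^2\qquad\text{whenever}\qquad t\ge\frac r{b\eps}+M+\frac{700}\Lambda\,M+7 .
\]
Conversely, let $\eps\le1$. If this error bound holds after $t$ rounds for all such $F$, then $t$ obeys \eqref{eq:lower1}, and for the accelerated method it obeys \eqref{eq:lower2}.
\end{corollary}

\appendix

\section{Deferred proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
The trace condition implies $C\succeq2I$, so $R=(C-I)^{-1}$ is positive definite. It commutes with $C$ and satisfies $R=C^{-1}+RC^{-1}$. Define
\[
\alpha=\tr R-\tr C^{-1}=\tr(RC^{-1})>0,\qquad\ell(j)=\frac{v_j^*R^2v_j}\alpha-v_j^*Rv_j .
\]
If $\ell(j)>0$, then $C'\succeq C-I\succ0$, and the Sherman--Morrison formula gives
\[
\tr(C')^{-1}=\tr R-\frac{v_j^*R^2v_j}{\ell(j)+v_j^*Rv_j}=\tr R-\alpha=\frac12 .
\]
By the Cauchy--Schwarz inequality, $\alpha^2\le\tr(R^2C^{-1})\tr(C^{-1})\le\tr(R^2C^{-1})$. Hence $\tr R^2=\alpha+\tr(R^2C^{-1})\ge\alpha+\alpha^2$, and
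\[
\sum\nolimits_j\ell(j)=\frac{\tr R^2}\alpha-\tr R\ge1+\alpha-\tr R=\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Let $\xi$ be standard exponential, let $x\ge1$, and put $\theta'=\theta(1-3\theta)$. For $s\ge0$, one has $1-2s\le(1+s)^{-2}\le1-2s+3s^2$. Therefore
\[
\E\Bigl(1+\frac{\theta\xi}x\Bigr)^{-2}\le1-\frac{2\theta}x+\frac{6\theta^2}{x^2}\le1-\frac{2\theta'}x\le\Bigl(1+\frac{\theta'}x\Bigr)^{-2}.
\]
Equivalently, $\E(x+\theta\xi)^{-2}\le(x+\theta')^{-2}$. Apply this inequality to the $b$ summands of $G$ in turn, conditioning on those that remain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
Write $\tau_k(B)=\sum_{i>k}\lambda_i(B)$. Fix a psd matrix $B\ne0$ and $1\le k\le r$, and let $P$ project onto the span of $k$ leading eigenvectors of $B$. For an index $j$ with $B(j,j)>0$, define the unit vector $f=B^{1/2}e_j/\sqrt{B(j,j)}$. Choose a unit vector $x$ in the range of $P$ such that $Pf$ is a multiple of $x$. Then $P'=P-xx^*+ff^*$ is an orthogonal projector, and
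\[
B/j=B^{1/2}(I-ff^*)B^{1/2}=B^{1/2}(P-xx^*)B^{1/2}+B^{1/2}(I-P')B^{1/2}.
\]
The first summand has rank at most $k-1$, and the second is psd. Since $P$ commutes with $B$, one also has $f^*Bf\ge\|Pf\|^2\,x^*Bx$. Hence
\[
\tau_{k-1}(B/j)\le\tr\bigl((I-P')B\bigr)=\tau_k(B)+x^*Bx-f^*Bf\le\tau_k(B)+\lambda_1(B)\frac{\|(I-P)B^{1/2}e_j\|^2}{B(j,j)} .
\]
The squared norms on the right sum to $\tau_k(B)$. Averaging over $j$ with weights $B(j,j)/\tr B$ gives $\E\tau_{k-1}(B/j)\le2\tau_k(B)$.

The first proposal of each round is always eliminated, and further eliminations cannot increase any eigenvalue. Thus $\E\tau_{r-i-1}(A^{(i+1)})\le2\,\E\tau_{r-i}(A^{(i)})$ for $0\le i<r$. Chaining these inequalities proves the lemma.
\end{proof}

\end{document}
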